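\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Th}{\hat{T}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{When Is a Hamiltonian Reduced Order Model of the KdV Equation Poisson?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Projecting a state-dependent Poisson operator onto a reduced basis retains skew-symmetry but may destroy the Jacobi identity. For the second Hamiltonian structure of the periodic Korteweg-de Vries (KdV) equation, it is determined how far the choice of basis can prevent this. The reduced brackets which satisfy the identity are classified. The number of modes needed to satisfy it while approximating $m\geq5$ given functions arbitrarily well in $H^\sigma$ is shown to be, in the worst case, equal to $m$ for $\sigma\leq1/2$, of order $m^2$ for $1/2<\sigma<1$, and infinite for $\sigma\geq1$. Moreover, reduced models satisfying the identity can be consistent with the equation if and only if the dispersion coefficient vanishes. The consistent models are built from the periodic Toda lattice, which turns out to be an exact Galerkin projection of KdV.
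\end{abstract}

\maketitle

\section{Introduction}

Reduced order models (ROMs) of conservative systems are expected to run far beyond their training data, and it is therefore common to ask that they be Hamiltonian. For a system $\dot x=L(x)\nabla H(x)$, this places two demands on the operator $L$. Skew-symmetry gives conservation of $H$. The Jacobi identity gives the foliation of phase space by symplectic leaves, along with a flow that preserves the bracket. A popular construction, the Hamiltonian ROM (H-ROM) of Gong, Wang and Wang \cite{GWW}, replaces $L$ by $U^\intercal LU$ for an orthonormal reduced basis $U$. This always meets the first demand, and it meets the second when $L$ is constant.

Gruber and Tezaur \cite[Appendix C]{GT} applied this construction to an operator which is not constant, namely the second Hamiltonian structure of the Korteweg-de Vries (KdV) equation \cite{Magri}. Their model raises the question considered here: since the basis is at the user's disposal, \emph{can it be chosen so that this H-ROM satisfies the Jacobi identity and is still accurate?} The work closest to this question is summarized first.\\

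\noindent{\bf Hamiltonian model reduction.} Canonical systems can be reduced with symplectic bases \cite{PM} or with a suitable Petrov-Galerkin projection \cite{GT2}, and constant noncanonical operators can be projected \cite{GWW} or inferred from data \cite{GT}. For state-dependent operators, Hesthaven and Pagliantini \cite{HP} first approximate the Poisson tensor locally and then apply symplectic reduction techniques. None of these works addresses the Jacobi identity for the projection of the state-dependent operator itself.\\

\noindent{\bf Truncation of Lie-Poisson brackets.} Zeitlin \cite{Zeitlin} restored the Jacobi identity for two-dimensional ideal flow by deforming the structure constants. For the dispersionless part of the present operator, Sulskis and Ravi \cite{SR} recently noted that Fourier truncation satisfies the identity on alias-free states and loses it outside the resolved band. On the other hand, the Toda lattice is a finite-dimensional Poisson system \cite{Flaschka} with well-studied continuum limits \cite{DM,Gieseker}. No result covering general trial spaces, whether positive or negative, appears to be available.\\

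\noindent{\bf Cyclic Lie algebras.} Metric Lie algebras in which the cyclic sum of $\IP{[x,y]}{z}$ vanishes were studied for geometric reasons by Gadea, Gonz\'alez-D\'avila and Oubi\~na \cite{GGO}, and classified by Abid \textit{et al.} \cite{Abid}. The starting point here is that every projection of the KdV bracket has this symmetry.\\

\noindent{\bf Contributions of this manuscript.} Call a trial space \emph{Poisson} if its reduced operator satisfies the Jacobi identity. The following results are proved.
\begin{itemize}
\item The Lie algebras carried by Poisson trial spaces are exactly the cyclic ones. In fact, all of the reduced operators can be prescribed, subject only to their symmetries (Theorem~\ref{thm:real}).
\item The dimension needed for a Poisson space to approximate $m$ given modes in $H^\sigma$ has two sharp thresholds: it is $m$ for $\sigma\leq1/2$, of order $m^2$ for $1/2<\sigma<1$, and infinite for $\sigma\geq1$, $m\geq5$ (Theorem~\ref{thm:tri}). In particular, there is an error floor in the energy space $H^1$ which no number of modes can lower.
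\item A consistent sequence of Poisson H-ROMs exists if and only if the equation has no dispersion (Theorems~\ref{thm:nogo} and \ref{thm:toda}). For the inviscid Burgers equation, there are Poisson H-ROMs which are Toda lattices and converge at second order.
\end{itemize}

Section~\ref{sec:pre} fixes the setting and recalls the classification of cyclic Lie algebras. Poisson trial spaces are constructed in Section~\ref{sec:con}, and the obstructions to their accuracy are derived in Section~\ref{sec:ana}. Section~\ref{sec:ex} treats traveling waves and the Toda lattice, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Functions are real and $2\pi$-periodic in the variable $s$, with $\IP uv=\frac1{2\pi}\int_0^{2\pi}uv\,ds$ and norm $\norm\cdot$. The $H^\sigma$ norm is $\norm u_\sigma^2=\sum_k(1+k^2)^\sigma|\hat u_k|^2$. The trigonometric polynomials are denoted by $\TT$, and those of degree at most $d$ by $\TT_d$. When evaluated on $e_k=e^{\ii ks}$, linear and multilinear maps are extended complex-linearly in each argument.

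\subsection{The Second Hamiltonian Formulation and its H-ROM}

After rescaling the unknown, the KdV equation reads
\begin{equation}\label{eq:kdv}
\dot x=F(x):=3xx'+\Lambda x,\qquad \Lambda=\rho\,\partial_s+\nu\,\partial_s^3,
\end{equation}
with $\rho,\nu\in\R$. This is $\dot x=L(x)\nabla H(x)$ for $H(x)=\frac12\norm x^2$ and $L(x)v=2xv'+x'v+\Lambda v$. Integration by parts gives $\IP u{L(x)v}=c(u,v,x)+\omega(u,v)$, where
\[
c(u,v,w)=\IP{uv'-u'v}{w},\qquad \omega=\rho p+\nu q,\qquad p(u,v)=\IP u{v'},\qquad q(u,v)=\IP u{v'''}.
\]

A \emph{trial space} is a finite-dimensional space $V$ of smooth functions, and $P$ denotes the orthogonal projection onto it. The H-ROM on $V$ is $\dot x=\hat L(x)x=PF(x)$, where
\[
\hat L(x)=PL(x)|_V=\Th(x)+\hat\Lambda,\qquad \Th(x)y=P(2xy'+x'y),\qquad\hat\Lambda=P\Lambda|_V .
\]
The space $V$ is \emph{Poisson} if the bracket $\{f,g\}=\IP{\nabla f}{\hat L\nabla g}$ of functions on $V$ satisfies the Jacobi identity. Writing $[u,v]=P(uv'-u'v)$, so that $\IP u{\Th(x)v}=\IP{[u,v]}x$ on $V$, the bracket of two linear functions is $\{\IP u\cdot,\IP v\cdot\}=\IP{[u,v]}\cdot+\omega(u,v)$. Since the identity only needs to be tested on linear functions, $V$ is Poisson if and only if $[\cdot,\cdot]$ is a Lie bracket on $V$ and $\omega$ is a \emph{cocycle} for it, i.e.,
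\begin{equation}\label{eq:cocycle}
\omega([u,v],w)+\omega([v,w],u)+\omega([w,u],v)=0,\qquad u,v,w\in V.
\end{equation}
For example, $\TT_1$ is closed under $uv'-u'v$, so it inherits the Jacobi identity from $L$.

Accuracy will be measured in two ways. First, let $\NN_\sigma(m)$ be the least $n$ such that, for all smooth $u_1,\dots,u_m$ and all $\varepsilon>0$, some Poisson space of dimension at most $n$ lies within $H^\sigma$-distance $\varepsilon$ of every $u_i$. If there is no such $n$, then $\NN_\sigma(m)=\infty$. Second, a sequence of trial spaces $V_N$ is \emph{consistent} if there are linear maps $R_N:\TT\to V_N$ with
\begin{equation}\label{eq:cons}
R_Nu\to u\quad\text{and}\quad P_NF(R_Nu)\to F(u)\qquad\text{in $L^2$, for every }u\in\TT.
\end{equation}
This says only that the ROM started at $R_Nu$ has asymptotically correct initial position and velocity. The Fourier spaces $\TT_N$ are consistent.

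\subsection{Cyclic Tensors and Lie Algebras}

A trilinear form is \emph{cyclic} if it is skew in its first two arguments and its sum over cyclic permutations of the arguments vanishes. The form $c$ is cyclic, because
\begin{equation}\label{eq:cyc}
(uv'-u'v)w+(vw'-v'w)u+(wu'-w'u)v=0 .
\end{equation}
Among forms which are skew in the first two arguments, the map
\[
\Pi J(u,v,w)=\tfrac13\big(2J(u,v,w)-J(v,w,u)-J(w,u,v)\big)
\]
projects onto the cyclic forms along the alternating ones. Hence the cyclic tensors on $\R^m$ form a space of dimension $m\binom m2-\binom m3=m(m^2-1)/3$. Below, $\xi\wedge\eta=\xi\otimes\eta-\eta\otimes\xi$.

\begin{lemma}\label{lem:dec}
Every cyclic tensor $J$ on an $m$-dimensional space is a sum of $m(m+1)/2$ tensors of the form $(\xi\wedge\eta)\otimes\eta$.
\end{lemma}

\begin{proof}
Choose covectors $\eta_j$ whose squares form a basis of the quadratic forms, and write $J(u,v,v)=\sum_j\xi_j(u)\eta_j(v)^2$. Polarizing $J(v,v,v)=0$ gives $\sum_j\xi_j(v)\eta_j(u)\eta_j(v)=-\frac12J(u,v,v)$. Therefore, the cyclic tensor $J-\frac23\sum_j(\xi_j\wedge\eta_j)\otimes\eta_j$ vanishes when its last two arguments agree. It is thus alternating, and so it is zero.
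\end{proof}

A \emph{cyclic Lie algebra} is a finite-dimensional real Lie algebra with an inner product for which $\IP{[x,y]}z$ is cyclic. By \eqref{eq:cyc}, every Poisson space is one. The following is contained in \cite[Theorem 1.1]{Abid}, which builds on \cite{GGO}. A proof is recalled in the Appendix.

\begin{theorem}[\cite{Abid,GGO}]\label{thm:class}
A cyclic Lie algebra is an orthogonal sum $\fa\oplus\fn\oplus\fs$, where $\fa,\fn$ are abelian and $\fs$ is an orthogonal sum of three-dimensional simple ideals $\fs_i$ which commute with $\fa\oplus\fn$. Moreover, $\fn$ has an orthonormal basis $b_j$ such that $[x,b_j]=\lambda_j(x)b_j$ for all $x$, where each functional $\lambda_j$ is nonzero and vanishes on $\fn\oplus\fs$.
\end{theorem}

When the algebra is a trial space $V$, let $P_\fa,P_\fn,P_\fs,P_i$ be the orthogonal projections of $L^2$ onto $\fa,\fn,\fs,\fs_i$, and let $\mu_j=\IP{b_j}\cdot$. From $\IP u{\Th(x)y}=\IP{[u,y]}x$, it follows that
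\begin{equation}\label{eq:ids}
\IP{P_iy}{\Th(x)y}=0,\qquad \mu_j\big(\Th(x)y\big)=-\lambda_j(y)\mu_j(x),\qquad x,y\in V.
\end{equation}

\section{Constructing Poisson Trial Spaces}\label{sec:con}

\subsection{Prescribing the Reduced Operators}

For a linear map $\Phi$ with values in smooth functions, let $c_\Phi,p_\Phi,q_\Phi$ denote the pullbacks of $c,p,q$. The next result shows that these can be chosen freely. Its strategy of correcting a short map by fast oscillations is borrowed from Nash \cite{Nash}, and its conclusion is similar in spirit to Tao's embedding of quadratic systems in the Euler equations \cite{Tao}.

\begin{theorem}\label{thm:real}
Let $E$ be a Euclidean space of dimension $n$ with a cyclic tensor $\bar c$ and skew forms $\bar p,\bar q$. Let $\Phi_0:E\to\TT_d$ be linear, with $h(u)=|u|^2-\norm{\Phi_0u}^2$ positive definite. Let $W\subset E$ be a subspace, possibly zero, on which $(\bar c,\bar p,\bar q)$ agrees with $(c_{\Phi_0},p_{\Phi_0},q_{\Phi_0})$, and let $0\leq\sigma<1$. Then, there is a linear isometry $\Phi:E\to\TT$ such that
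\[
(c_\Phi,p_\Phi,q_\Phi)=(\bar c,\bar p,\bar q),\qquad(\Phi-\Phi_0)E\perp\TT_d,\qquad\norm{(\Phi-\Phi_0)w}_\sigma^2\leq Ch(w)\quad(w\in W),
\]
where $C$ depends only on $d$ and $n$.
\end{theorem}

\begin{proof}
Let $m=\dim W$, and choose a basis $\xi_1,\dots,\xi_n$ of $E^*$ with $h=\sum\xi_i^2$ and $\xi_l|_W=0$ for $l>m$. With $i,j,l\in\{1,\dots,n\}$, define the index sets
\[
I=\{(i,j,l):l>m\},\qquad I'=\{(j,l,\pm):j<l,\ l>m\},
\]
and assign distinct odd positive integers $r_\tau$ to the elements $\tau\in I\cup I'$. Let $k_i=(2i-1)(2d+1)$ for $1\leq i\leq 2n$. For an integer $K>2k_{2n}$, put $K_\tau=r_\tau K$, and put $K_\tau'=K_\tau+k_i$ if $\tau=(i,j,l)\in I$ and $K'_\tau=K_\tau$ if $\tau\in I'$. Fixing $\theta\in(\sigma,1)$, consider
\begin{align*}
\Phi&=\Phi_0+\sum_{i=1}^n\big(\xi_i\cos k_is+\chi_i\cos k_{n+i}s\big)+\Psi,\\
\Psi&=\sum_{\tau\in I\cup I'}\big(K^{-\theta}\xi_j\cos K_\tau s+K^{\theta-1}y_\tau\,\xi_l\sin K_\tau's\big),
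\end{align*}
where $j,l$ are the corresponding entries of $\tau$. It remains to choose the numbers $y_\tau$, which will stay bounded as $K\to\infty$, and the covectors $\chi_i$.

\emph{The skew forms.} The only frequencies above $d$ which carry both a cosine and a sine are the $K_\tau$ with $\tau\in I'$. Hence
\[
p_\Phi-p_{\Phi_0}=\frac12\sum_{\tau\in I'}r_\tau y_\tau\,\xi_j\wedge\xi_l,\qquad q_\Phi-q_{\Phi_0}=-\frac{K^2}2\sum_{\tau\in I'}r_\tau^3y_\tau\,\xi_j\wedge\xi_l .
\]
The forms $\bar p-p_{\Phi_0}$ and $\bar q-q_{\Phi_0}$ vanish on $W\times W$, so they are combinations of these $\xi_j\wedge\xi_l$. For each pair $(j,l)$, the conditions $p_\Phi=\bar p$, $q_\Phi=\bar q$ are then a nonsingular $2\times2$ system for $y_{(j,l,\pm)}$, whose solution is bounded in $K$.

\emph{The cubic form.} Three nonnegative frequencies contribute to $c_\Phi$ only if one is the sum of the other two. If all are at most $d$, they contribute to $c_{\Phi_0}$. If one is zero and the others exceed $d$, the total contribution is
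\[
c_*=3\Pi\big((\bar p-p_{\Phi_0})\otimes\IP{\Phi_0\,\cdot}1\big),
\]
which is independent of $K$ and vanishes on $W^3$. In the remaining triples, all frequencies are positive and the largest exceeds $d$. Since the $k_i$ are odd multiples of $2d+1$, no such triple lies in $\{1,\dots,d,k_1,\dots,k_{2n}\}$. Now, every frequency is $rK+t$ with $0\leq t\leq k_{2n}$ and $r$ zero or odd. Because $K>2k_{2n}$, the $r$'s and the $t$'s must add up separately, so one $r$ is zero and the other two are equal. The triple is therefore $(k_i,K_\tau,K_\tau+k_i)$ for some $\tau=(i,j,l)\in I$. Direct integration shows that it contributes $y_\tau\Theta_\tau$, where
\[
4K\,\Theta_\tau=(2K_\tau+k_i)(\xi_j\wedge\xi_l)\otimes\xi_i-(K_\tau+2k_i)(\xi_l\wedge\xi_i)\otimes\xi_j-(K_\tau-k_i)(\xi_i\wedge\xi_j)\otimes\xi_l .
\]
Each $\Theta_\tau$ lies in the space $\mathcal C$ of cyclic tensors vanishing on $W^3$, and $\Theta_\tau\to\frac34r_\tau\Pi((\xi_j\wedge\xi_l)\otimes\xi_i)$ as $K\to\infty$. These limits span $\mathcal C$. Indeed, $\mathcal C$ is spanned by the tensors $\Pi((\xi_j\wedge\xi_l)\otimes\xi_i)$ having some index above $m$, and that index can be moved to the position of $l$ using skew-symmetry and $\Pi(\xi_i\wedge\xi_j\wedge\xi_l)=0$. Choosing a subfamily whose limits form a basis, the equation $\sum_{\tau\in I}y_\tau\Theta_\tau=\bar c-c_{\Phi_0}-c_*\in\mathcal C$ has a bounded solution for large $K$. This gives $c_\Phi=\bar c$.

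\emph{The metric.} The $\chi_i$ have played no role so far, and
\[
\norm{\Phi u}^2=\norm{\Phi_0u}^2+\tfrac12h(u)+\tfrac12\sum_i\chi_i(u)^2+\norm{\Psi u}^2 .
\]
Since $\Psi\to0$ in $L^2$, for large $K$ the $\chi_i$ can be chosen with $\sum_i\chi_i(u)^2=h(u)-2\norm{\Psi u}^2$, which makes $\Phi$ an isometry. Finally, the sine terms in $\Psi$ vanish on $W$, so $\norm{\Psi w}_\sigma^2=O(K^{2\sigma-2\theta})h(w)$. The estimate follows for large $K$ with $C=2+k_{2n}^2$.
\end{proof}

If $E$ is a cyclic Lie algebra and $\bar c(x,y,z)=\IP{[x,y]}z$, then $\Phi$ carries its bracket to that of the trial space $\Phi E$. Taking $\Phi_0=0$ and $W=0$ gives the following classification.

\begin{corollary}\label{cor:class}
Up to isometric isomorphism, the Lie algebras carried by Poisson trial spaces are exactly the cyclic ones. Unless $\rho=\nu=0$, every cocycle on every such algebra occurs as $\omega$.
\end{corollary}

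\subsection{Repairing a Given Basis}

There are two ways to turn a given basis into a Poisson one. The first appends additional modes.

\begin{proposition}\label{prop:upper}
If $0\leq\sigma<1$, then $\NN_\sigma(m)\leq m(m+3)/2$.
\end{proposition}

\begin{proof}
By density, the $u_i$ may be assumed to span an $m$-dimensional space $W\subset\TT_d$. By Lemma~\ref{lem:dec}, $c|_W=\sum_{j=1}^r(\xi_j\wedge\eta_j)\otimes\eta_j$ with $r=m(m+1)/2$. Replacing $(\xi_j,\eta_j)$ by $(t^{-2}\xi_j,t\eta_j)$ with $t$ small, it can be arranged that $\sum_j\eta_j(w)^2\leq\norm w^2$. Given $\delta>0$, let $\fa$ be a copy of $W$ with the squared norm $(1+\delta^2)\norm w^2-\sum_j\eta_j(w)^2$. Let $E=\fa\oplus\R^r$ be the orthogonal sum, with the only nonzero brackets $[a,b_j]=\xi_j(a)b_j$ for $a\in\fa$ and $b_j$ the standard basis of $\R^r$. This is a cyclic Lie algebra; let $\bar c$ be its tensor. Let $\bar p,\bar q$ be the pullbacks of $p|_W,q|_W$ under the projection $E\to\fa$. They are cocycles, since this projection annihilates $[E,E]$.

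Identify $W$ with a subspace of $E$ through $w\mapsto(w,\sum_j\eta_j(w)b_j)$. On this subspace, $|w|^2=(1+\delta^2)\norm w^2$ and $(\bar c,\bar p,\bar q)=(c,p,q)$. Theorem~\ref{thm:real} now applies with $\Phi_0w=w$ on $W$ and $\Phi_0=0$ on $W^\perp$. The resulting space $\Phi E$ is Poisson, has dimension $m+r$, and satisfies $\norm{\Phi w-w}_\sigma^2\leq C\delta^2\norm w^2$ with $C$ independent of $\delta$.
\end{proof}

The second way keeps the dimension and instead cancels the cubic form.

\begin{proposition}\label{prop:half}
If $0\leq\sigma\leq1/2$, then $\NN_\sigma(m)=m$.
\end{proposition}

\begin{proof}
Clearly $\NN_\sigma(m)\geq m$. A trial space on which $c$ vanishes is Poisson, so it suffices to perturb any $\Phi:\R^m\to\TT_d$ by an arbitrarily small amount in $H^{1/2}$ so that $c_\Phi$ becomes zero. By Lemma~\ref{lem:dec} and induction, it is enough to subtract a single tensor $(\xi\wedge\eta)\otimes\eta$ from $c_\Phi$ in this way. For large $M$, let
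\[
f=\frac1M\sum_{\substack{M<k\leq3M\\k\text{ even}}}\sin ks,\qquad g=\frac1{\sqrt{\log M}}\sum_{\substack{1\leq k\leq M\\k\text{ odd}}}\frac{\cos ks}k+\frac1M\sum_{\substack{M<k\leq2M\\k\text{ odd}}}\cos ks .
\]
These are bounded in $H^{1/2}$ uniformly in $M$. The parity of the frequencies gives $p(f,g)=0$ and $c(f,g,f)=0$, while $c(f,g,g)=-\frac32\IP{f'}{g^2}$. All terms in the expansion of $\IP{f'}{g^2}$ are nonnegative, and those coming from the product of the two sums in $g$ add up to at least a constant times $\sqrt{\log M}$.

Fix an integer $K>2d$, and let $\Psi=t\,(\xi f(Ks)+\eta\,g(Ks))$. In $c_{\Phi+\Psi}$, the terms with one factor from $\Psi$ vanish since $K>2d$. Those with two such factors involve only the mean of $\Phi$, and they vanish since $p_\Psi=0$. Thus
\[
c_{\Phi+\Psi}=c_\Phi-\tfrac32Kt^3\IP{f'}{g^2}\,(\xi\wedge\eta)\otimes\eta .
\]
The required value of $t$ tends to zero as $M\to\infty$, and with it the $H^{1/2}$ norm of $\Psi$.
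\end{proof}

\begin{remark}
The spaces in Propositions~\ref{prop:upper} and \ref{prop:half} are Poisson for all $(\rho,\nu)$ simultaneously. However, the H-ROM in Proposition~\ref{prop:half} is linear. This shows that a small projection error in a weak norm says little about the reduced dynamics, and it is the reason for studying consistency separately.
\end{remark}

\section{Analysis}\label{sec:ana}

The obstructions are obtained by showing that no summand in Theorem~\ref{thm:class} can carry the low Fourier modes. Since neither the dimension nor the structure constants are bounded along a sequence of trial spaces, every error is summed over the summands using orthogonality. The index $N$ of the sequence is suppressed, and limits are taken as $N\to\infty$.

\subsection{Approximation}

Two kinds of sequences of trial spaces will occur:
\begin{enumerate}
\item[(A)] those admitting linear maps $R:\TT_2\to V$ with $Ru\to u$ in $H^1$;
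\item[(B)] those which are consistent.
\end{enumerate}
In case (A), the embedding $H^1\subset L^\infty$ gives
\begin{equation}\label{eq:A}
\Th(Ru)Rv-P(2uv'+u'v)\to0\quad\text{in }L^2,\qquad u,v\in\TT_2.
\end{equation}
In case (B), applying \eqref{eq:cons} to $\pm u$ gives
\begin{equation}\label{eq:B}
\Th(Ru)Ru\to3uu',\qquad\hat\Lambda Ru\to\Lambda u\quad\text{in }L^2,\qquad u\in\TT.
\end{equation}

\begin{lemma}\label{lem:simple}
Suppose that (A) or (B) holds and that $[\cdot,\cdot]$ is a Lie bracket on each space. Then, $P_\fs e_1\to0$ and $P_\fs e_2\to0$.
\end{lemma}

\begin{proof}
For numbers indexed by the simple ideals, write $X^i\approx Y^i$ if $\sum_i|X^i-Y^i|\to0$. Since $\sum_i|\IP{P_if}g|\leq\norm f\norm g$, the first identity in \eqref{eq:ids} with $x=y=Ru$ yields $\IP{P_iu}{uu'}\approx0$. Polarizing this, the numbers $G_{k,l}=G_{l,k}=\IP{P_ie_k}{e_l}$ satisfy
\begin{equation}\label{eq:G}
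(l+r)G_{k,l+r}+(r+k)G_{l,r+k}+(k+l)G_{r,k+l}\approx0
\end{equation}
for $|k|,|l|,|r|\leq2$ in case (A), and for all integers in case (B). The triple $(k,0,0)$ gives $G_{0,k}\approx0$ for $0<|k|\leq2$. The triple $(k,l,0)$ gives $G_{k,l}\approx-G_{0,k+l}$ for $k+l\neq0$, so $G_{k,l}\approx0$ when $0<|k+l|\leq2$. The triples $(1,1,1)$ and $(1,1,-2)$ give $G_{1,2}\approx0$ and $G_{1,-1}\approx G_{2,-2}$.

It is also true that $G_{2,2}\approx0$. In case (A), this follows by polarizing $\IP{P_iu}{u'}\approx0$, which comes from \eqref{eq:ids} and \eqref{eq:A} with $x=R1$, $y=Ru$. In case (B), it follows from $G_{1,3}\approx-G_{0,4}\approx G_{2,2}$ and the relation $6G_{1,3}+2G_{2,2}\approx0$ given by the triple $(1,1,2)$.

Together with their conjugates, these relations show that the Hermitian matrices $\Gamma^i=(G_{k,-l})$, with $k,l\in\{\pm1,\pm2\}$, satisfy $\sum_i\norm{\Gamma^i-\norm{P_ie_1}^2\,\mathrm{Id}}\to0$ in the operator norm. But $\Gamma^i$ is the Gram matrix of four vectors in a three-dimensional space, so it is singular, and the $i$th term of this sum is at least $\norm{P_ie_1}^2$. Hence $P_\fs e_1\to0$, and $G_{1,-1}\approx G_{2,-2}$ gives $P_\fs e_2\to0$.
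\end{proof}

\begin{theorem}\label{thm:floor}
There is an absolute constant $\varepsilon_0>0$ with the following property. If $[\cdot,\cdot]$ is a Lie bracket on a trial space $V$, of any dimension, then one of the functions $1,\cos s,\sin s,\cos2s,\sin2s$ has $H^1$-distance at least $\varepsilon_0$ from $V$.
\end{theorem}

\begin{proof}
Otherwise, there is a sequence of such spaces satisfying (A). Let $x=R1$, $y=R\cos$ and $z=R\sin$. Then $[x,z]\to\cos$ in $L^2$, and since $\fa\perp[V,V]$ it follows that $P_\fa\cos\to0$. Next, \eqref{eq:ids} gives
\[
\IP{P_\fn y}{\Th(z)x}=-\sum_j\lambda_j(x)\mu_j(y)\mu_j(z)=\IP{P_\fn z}{\Th(y)x}.
\]
By \eqref{eq:A}, the left side is $\norm{P_\fn\cos}^2+o(1)$ and the right side is $-\norm{P_\fn\sin}^2+o(1)$, so $P_\fn\cos\to0$. Finally, $P_\fs\cos\to0$ by Lemma~\ref{lem:simple}. Thus $P\cos\to0$, contradicting (A).
\end{proof}

Since $\TT_1$ is Poisson, the modes of degree two cannot be omitted. It is now possible to state the cost of the Jacobi identity at every level of regularity.

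\begin{theorem}\label{thm:tri}
For all $\rho,\nu\in\R$,
\begin{align*}
\NN_\sigma(m)&=m&&\text{if }0\leq\sigma\leq\tfrac12,\\
\tfrac16(m^2-1)\leq\NN_\sigma(m)&\leq\tfrac12m(m+3)&&\text{if }\tfrac12<\sigma<1,\\
\NN_\sigma(m)&=\infty&&\text{if }\sigma\geq1\text{ and }m\geq5.
\end{align*}
\end{theorem}

\begin{proof}
In view of Propositions~\ref{prop:upper} and \ref{prop:half} and Theorem~\ref{thm:floor}, only the lower bound in the second line remains. It is trivial for $m\leq2$, so let $m\geq3$ and $n<(m^2-1)/6$.

The tensor of a cyclic Lie algebra is $\sum_j(\lambda_j\wedge\mu_j)\otimes\mu_j$ plus the tensors of the ideals $\fs_i$. After pulling back by a linear map from $\R^m$, each term of the first kind depends polynomially on $2m$ parameters. Each term of the second kind depends on $3m+8\leq6m$ parameters, namely a map $\R^m\to\R^3$ and a cyclic tensor on $\R^3$. Therefore, the pullbacks from algebras of dimension at most $n$ lie in the images of finitely many polynomial maps in at most $2mn<m(m^2-1)/3$ variables. These images are contained in a proper algebraic subset $Z$ of the cyclic tensors on $\R^m$.

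By Theorem~\ref{thm:real}, there is $\Phi:\R^m\to\TT$ with $c_\Phi\notin Z$. The form $c$ is continuous on $H^\sigma$ for $\sigma>1/2$, because $|\IP{uw}{v'}|\leq\norm{uw}_{\sigma}\norm v_{\sigma}$ and $H^\sigma$ is an algebra. Since $Z$ is closed, $c_{\tilde\Phi}\notin Z$ for every $\tilde\Phi$ close enough to $\Phi$ in $H^\sigma$. No such $\tilde\Phi$ takes values in a Poisson space of dimension at most $n$, so $\NN_\sigma(m)>n$.
\end{proof}

\subsection{Consistency}

Consistency does not require approximation in $H^1$, so it is not excluded by Theorem~\ref{thm:floor}. Instead, it forces the coordinates $\mu_j$ to behave like values at grid points. The reason is the following.

\begin{lemma}\label{lem:point}
Let $\mu,\ell$ be real linear functionals on $\TT$ with $\mu\circ\partial_s\neq0$ and
\begin{equation}\label{eq:leib}
\mu\big((uv)'\big)=\ell(u)\mu(v)+\ell(v)\mu(u),\qquad u,v\in\TT.
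\end{equation}
Then, there is a point $s_0$ such that $\mu(u)=\mu(1)u(s_0)$ and $\ell(u)=u'(s_0)$.
\end{lemma}

\begin{proof}
Taking $v=1$ gives $\mu(u')=\ell(u)\mu(1)+\ell(1)\mu(u)$. If $\mu(1)=0$, then $(\ii k-\ell(1))\mu(e_k)=0$ for all $k$, which forces $\mu\circ\partial_s=0$. So $\mu$ can be normalized by $\mu(1)=1$, and then $\ell(1)=0$ and $\ell=\mu\circ\partial_s$. The numbers $z_k=\mu(e_k)$ now satisfy $z_{k+l}=z_kz_l$ whenever $k+l\neq0$. Hence $z_k=z_1^k$ for $k\geq1$, with $z_1\neq0$. Finally, $z_1=z_2z_{-1}=z_1^2\bar z_1$ shows that $z_1=e^{\ii s_0}$ for some real $s_0$.
\end{proof}

\begin{theorem}\label{thm:nogo}
If $\nu\neq0$, then no sequence of Poisson trial spaces is consistent.
\end{theorem}

\begin{proof}
Suppose that such a sequence exists. With $B(x,y)=\Th(x)y+\Th(y)x$, equations \eqref{eq:B} and \eqref{eq:ids} give
\begin{equation}\label{eq:Bsym}
B(Ru,Rv)\to3(uv)',\qquad\mu_j\big(B(x,y)\big)=-\lambda_j(x)\mu_j(y)-\lambda_j(y)\mu_j(x).
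\end{equation}

\emph{Step 1: the form of the cocycle.} Applying \eqref{eq:cocycle} to $(x,b_j,b_k)$ gives $(\lambda_j+\lambda_k)\,\omega(b_j,b_k)=0$. Thus $\omega$ only pairs weight spaces in $\fn$ with opposite weights. After a singular value decomposition of each such pairing, every $b_j$ has at most one partner $b_{j^*}$ with $\Omega_j:=\omega(b_j,b_{j^*})\neq0$, and then $\lambda_{j^*}=-\lambda_j$ and $\Omega_{j^*}=-\Omega_j$. If there is no partner, set $b_{j^*}=0$. For $x,y\in\fa\oplus\fs$, applying \eqref{eq:cocycle} to $(x,y,b_j)$ gives
\[
\omega([x,y],b_j)+\lambda_j(y)\omega(b_j,x)-\lambda_j(x)\omega(b_j,y)=0 .
\]
So $\omega(b_j,\cdot)$ vanishes on $\fs=[\fs,\fs]$ and is a multiple of $\lambda_j$ on $\fa$. In other words, $\mu_j\circ\hat\Lambda=\beta_j\lambda_j+\Omega_j\mu_{j^*}$ on $V$ for some $\beta_j\in\R$. The constants can be eliminated to give the identity of three-forms
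\begin{equation}\label{eq:wedge}
\lambda_j\wedge\big(\mu_j\wedge(\mu_j\circ\hat\Lambda)-\mu_{j^*}\wedge(\mu_{j^*}\circ\hat\Lambda)\big)=0\quad\text{on }V.
\end{equation}

\emph{Step 2: $P_\fn f\to0$ for every $f\in\TT$ with mean zero.} Otherwise, $\sum_j\mu_j(f)^2\geq\gamma>0$ along a subsequence. Let $f_1,f_2,\dots$ be the real orthonormal Fourier basis, and list the countably many errors
\[
Rf_a-f_a,\qquad\hat\Lambda Rf_a-\Lambda f_a,\qquad B(Rf_a,Rf_b)-3(f_af_b)'
\]
as $r_1,r_2,\dots$. Each tends to zero in $L^2$. Choose weights $w_k>0$ with $\sum_kw_k\sup_N\norm{r_k}^2<\infty$, so that $\varepsilon^2:=N^{-1}+\sum_kw_k\norm{r_k}^2\to0$ by dominated convergence, and put
\[
S_j=\sum_a2^{-a}\mu_j(f_a)^2+\varepsilon^{-2}\sum_kw_k\,\mu_j(r_k)^2 .
\]
Bessel's inequality gives $\sum_j(S_j+S_{j^*})\leq4$. Hence, for each $N$ there is an index $j$ with $\mu_j(f)\neq0$ and $S_j+S_{j^*}\leq4\gamma^{-1}\mu_j(f)^2$. For this index, the functionals $\mu_j/\mu_j(f)$ and $\mu_{j^*}/\mu_j(f)$ stay bounded on each $f_a$ and tend to zero on each $r_k$. Along a diagonal subsequence, they converge pointwise on $\TT$ to functionals $\mu$ and $\mu^*$. Since $\mu(f)=1$ and $f$ has mean zero, $\mu\circ\partial_s\neq0$.

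Divide the identity in \eqref{eq:Bsym} by $\mu_j(f)$. Taking $x=y=Rf$ shows that $\lambda_j(Rf)$ converges, and then taking $x=Rf$, $y=Ru$ shows that $\ell(u)=-\frac13\lim\lambda_j(Ru)$ exists for all $u\in\TT$. In the limit, both $(\mu,\ell)$ and $(\mu^*,-\ell)$ satisfy \eqref{eq:leib}. By Lemma~\ref{lem:point}, $\mu$ is a nonzero multiple of evaluation at a point $s_0$, and $\ell(u)=u'(s_0)$. If $\mu^*\circ\partial_s\neq0$, the same lemma would give a point $s_1$ with $u'(s_1)=-u'(s_0)$ for all $u$, which cannot hold for both $e_1$ and $e_2$. So $\mu^*\circ\partial_s=0$. Then \eqref{eq:leib} gives $\ell(u)\mu^*(u)=0$ for all $u$, and hence $\mu^*=0$.

Now pull \eqref{eq:wedge} back by $R$, divide by $\mu_j(f)^2$, and pass to the limit. The result is $\ell\wedge\mu\wedge(\mu\circ\Lambda)=0$, meaning that
\[
u\mapsto u'(s_0),\qquad u\mapsto u(s_0),\qquad u\mapsto\rho u'(s_0)+\nu u'''(s_0)
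\]
are linearly dependent on $\TT$. This is false for $\nu\neq0$.

\emph{Step 3: the contradiction.} Let $x=R\cos s$ and $y=R\sin2s$. By \eqref{eq:B}, $\IP y{\Th(x)x}\to-3/4$. On the other hand, \eqref{eq:Bsym} gives
\[
\IP{P_\fa y}{\Th(x)x}=\sum_j\lambda_j(y)\mu_j(x)^2=\tfrac12\IP{P_\fn y}{B(x,x)}-\IP{P_\fn x}{B(x,y)},
\]
which tends to zero by Step 2. Since $(P_\fn+P_\fs)y\to0$ by Step 2 and Lemma~\ref{lem:simple}, it follows that $\IP y{\Th(x)x}\to0$, which is a contradiction.
\end{proof}

\begin{remark}
The models in \cite{GT} may be mean-centered, and they are built on finite differences. Centering at $x_0$ only replaces $\omega$ by $\IP\cdot{L(x_0)\,\cdot}$, so Theorem~\ref{thm:floor} is unaffected. Moreover, \eqref{eq:cyc} does not use the Leibniz rule, so the operator $\mathrm{Diag}(x)A+A\,\mathrm{Diag}(x)$ defines a cyclic tensor for every skew matrix $A$. The proof of Theorem~\ref{thm:nogo} uses only cyclicity, the Jacobi identity, and the limits $Ru\to u$ and \eqref{eq:B}. It therefore applies to all such difference schemes and their H-ROMs as well, once grid functions are embedded isometrically in $L^2$.
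\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Traveling Waves}

The floor in Theorem~\ref{thm:floor} is already visible on a single trajectory. Suppose that every translate of a smooth profile $\phi$ lies within $H^1$-distance $\eta$ of a Poisson space $V$. Since $\hat\phi_ke_k=\frac1{2\pi}\int_0^{2\pi}\phi(\cdot+t)e^{-\ii kt}\,dt$, the functions $|\hat\phi_k|\cos ks$ and $|\hat\phi_k|\sin ks$ also lie within distance $\eta$ of $V$. Therefore,
\[
\eta\geq\varepsilon_0\min\big\{|\hat\phi_0|,|\hat\phi_1|,|\hat\phi_2|\big\}.
\]
The right side is positive for a cnoidal wave of minimal period $2\pi$ and nonzero mean. The snapshots of such a wave are thus bounded away from Poisson spaces of every dimension, although Fourier spaces approximate them exponentially fast.

\subsection{The Toda Lattice}

When $\nu=0$, the proof of Theorem~\ref{thm:nogo} suggests taking each $\mu_j$ to be a point value and each $\lambda_j$ to be a difference quotient. Let $M=2d+1\geq7$, $\delta=2\pi/M$ and $\kappa=3\sqrt{3/2}$. Up to scaling, the periodic Toda lattice in Flaschka's variables \cite{Flaschka} is
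\begin{equation}\label{eq:toda}
\dot a_j=\kappa\,\frac{b_j^2-b_{j-1}^2}\delta,\qquad\dot b_j=\kappa\,b_j\,\frac{a_{j+1}-a_j}\delta,\qquad j\in\mathbb Z/M\mathbb Z,
\end{equation}
where $a_j,b_j$ now denote real coordinates. Its smooth continuum limit is classical (see \cite{DM}), and the stability argument below is of the type introduced by Strang \cite{Strang}. The new point is that \eqref{eq:toda} is an H-ROM.

\begin{theorem}\label{thm:toda}
There are trial spaces $V_M$ of dimension $2M$, Poisson for all $(\rho,\nu)$, such that:
\begin{enumerate}
\item if $\rho=0$, the H-ROM on $V_M$ is \eqref{eq:toda} in suitable orthogonal coordinates;
\item if $\nu=0$, the sequence $V_M$ is consistent;
\item if $\rho=\nu=0$ and $x$ is a smooth solution of \eqref{eq:kdv} on $[0,T]$, the H-ROM solution $x_M$ starting at $Px(0)$ satisfies $\max_{[0,T]}\norm{x_M-x}=O(M^{-2})$.
\end{enumerate}
\end{theorem}

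\begin{proof}
Give $\R^M$ the inner product $\frac1M\sum_ja_j\tilde a_j$, interpret products of vectors entrywise, and let $(Da)_j=(a_{j+1}-a_j)/\delta$. For $z=(a,b)$ and $\tilde z=(\tilde a,\tilde b)$ in $E=\R^M\oplus\R^M$, define
\begin{align*}
[z,\tilde z]&=\kappa\,(0,\ b\,D\tilde a-\tilde b\,Da),\\
\bar p(z,\tilde z)&=\tfrac14\IP a{(D-D^\intercal)\tilde a}+\tfrac1{\sqrt2}\big(\IP b{D\tilde a}-\IP{\tilde b}{Da}\big),
\end{align*}
and $\bar q=0$. Then $E$ is a cyclic Lie algebra of the form $\fa\oplus\fn$. The form $\bar p$ is a cocycle, since its first term annihilates $[E,E]$ and its second is a linear function of $[z,\tilde z]$. Define the staggered sampling map
\[
Su=\Big(\sqrt{\tfrac23}\,u(j\delta),\ \sqrt{\tfrac13}\,u\big((j+\tfrac12)\delta\big)\Big)_j\in E,
\]
which is isometric on $\TT_d$. Apply Theorem~\ref{thm:real} with $W=0$ and with $\Phi_0$ equal to $1-\delta^4$ times the adjoint of $S|_{\TT_d}$. The space $V_M=\Phi E$ is Poisson, and in the coordinates $x=\Phi z$ its H-ROM is $\dot z=F_M(z)$ with
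\[
F_M(a,b)=\kappa\big(-D^\intercal(b^2),\ b\,Da\big)+\rho\Big(\tfrac14(D-D^\intercal)a-\tfrac1{\sqrt2}D^\intercal b,\ \tfrac1{\sqrt2}Da\Big).
\]
This proves (1).

For $u\in\TT_d$, one has $\norm{\Phi Su}=\norm u$ and $\IP{\Phi Su}u=\IP{\Phi_0Su}u=(1-\delta^4)\norm u^2$, so $\norm{\Phi Su-u}=\sqrt2\,\delta^2\norm u$. The Fourier tail of a smooth function decays uniformly faster than any power of $\delta$. Moreover, all differences in $F_M(Su)$ are centered, so Taylor expansion applies. For smooth $u$, this gives
\begin{equation}\label{eq:trunc}
\norm{\Phi Su-u}=O(\delta^2),\qquad|F_M(Su)-S(3uu'+\rho u')|=O(\delta^2),
\end{equation}
with constants depending on finitely many derivatives of $u$. Taking $R=\Phi S$ proves (2).

For (3), write $x_M=\Phi z$, $Sx=(\bar a,\bar b)$ and $z-Sx=(\alpha,\beta)$. By \eqref{eq:trunc}, this error is initially $O(\delta^2)$ and satisfies
\[
\dot\alpha=-\kappa D^\intercal\big((2\bar b+\beta)\beta\big)+O(\delta^2),\qquad\dot\beta=\kappa(\bar b+\beta)D\alpha+\kappa\beta\,D\bar a+O(\delta^2).
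\]
For $\mathcal E=|\alpha|^2+2|\beta|^2$, the terms containing $\bar b$ cancel, leaving
\[
\tfrac12\dot{\mathcal E}=\kappa\IP{\beta^2}{D\alpha+2D\bar a}+O(\delta^2)\mathcal E^{1/2}.
\]
Here $|D\bar a|_\infty\leq C$ and $|D\alpha|_\infty\leq C\delta^{-3/2}\mathcal E^{1/2}$. As long as $\mathcal E\leq\delta^3$, it follows that $\dot{\mathcal E}\leq C(\mathcal E+\delta^4)$, and Gr\"onwall's inequality gives $\mathcal E\leq C_T\delta^4$. For small $\delta$, this bound therefore holds on all of $[0,T]$, and (3) follows from \eqref{eq:trunc}.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

For the second Hamiltonian formulation of KdV, the Jacobi identity confines the H-ROM to the cyclic Lie algebras, and each of these occurs. This leaves enough freedom to approximate any data in every Sobolev norm weaker than $H^1$, and to converge to smooth solutions of the inviscid Burgers equation. It does not leave enough to approximate in $H^1$, or to be consistent in the presence of dispersion. For the dispersive equation, the loss of the identity in a consistent H-ROM therefore cannot be cured by a better algorithm for generating the basis.

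Several questions remain. The spaces constructed here contain very high frequencies and are not proposed as practical bases, and neither $\varepsilon_0$ nor the exact value of $\NN_\sigma(m)$ for $1/2<\sigma<1$ has been computed. Theorem~\ref{thm:nogo} rules out convergence of the reduced solutions together with their time derivatives, but it does not rule out convergence of the states alone. Finally, Petrov-Galerkin projections and nonlinear trial manifolds need not be cyclic, and it would be interesting to know whether they can be both Poisson and consistent.

\section*{Appendix: The Structure of Cyclic Lie Algebras}

A proof of Theorem~\ref{thm:class} is included for completeness. Its first half follows \cite{Abid}.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
If $\mathfrak i$ is an ideal in a cyclic Lie algebra $\fg$, the cyclic identity shows that $\mathfrak i^\perp$ is a subalgebra which acts on $\mathfrak i$ by symmetric operators. Applied to the radical $\mathfrak r$, this shows that $\fs=\mathfrak r^\perp$ is semisimple. Commutators of symmetric operators are skew, so $\fs=[\fs,\fs]$ acts trivially on $\mathfrak r$. The cyclic identity also makes the center orthogonal to the derived algebra, so nilpotent cyclic algebras are abelian. Hence $\fn=[\mathfrak r,\mathfrak r]$ is abelian, and its orthogonal complement $\fa\cong\mathfrak r/\fn$ in $\mathfrak r$ acts on it by commuting symmetric operators. Diagonalizing these gives $b_j$ and $\lambda_j$, and $\lambda_j\neq0$ because $\fn=[\fa,\fn]$.

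Extend the inner product bilinearly to $\fs\otimes\mathbb C$. Distinct simple ideals are orthogonal by the cyclic identity, and each is invariant under conjugation since $\IP x{\bar x}>0$ for $x\neq0$. It remains to show that each such ideal $\mathfrak k$ has rank one. Otherwise, let $\mathfrak h$ be any Cartan subalgebra of $\mathfrak k$, with root vectors $X_\gamma$. Every root is then a sum $\gamma=\alpha+\beta$ of independent roots. The cyclic identity for $(h,h',X_\gamma)$ and for $(h,X_\alpha,X_\beta)$, with $h,h'\in\mathfrak h$, shows that $\IP{X_\gamma}\cdot|_{\mathfrak h}$ is a multiple of both $\gamma$ and $\alpha-\beta$, so it is zero. Thus $\IP{[y,x]}x=0$ for all $y\in\mathfrak k$ and all regular semisimple $x\in\mathfrak k$, and by density for all $x\in\mathfrak k$. The tensor $\IP{[x,y]}z$ is then both alternating and cyclic on $\mathfrak k$, so it vanishes. Since $\mathfrak k=[\mathfrak k,\mathfrak k]$, this contradicts $\IP x{\bar x}>0$.
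\end{proof}

\end{document}
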